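\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\bibpunct[, ]{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\Gap}{\mathcal G}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\newcommand{\w}{\bm w}
\newcommand{\ba}{\bm a}
\newcommand{\bu}{\bm u}
\newcommand{\sg}{\bm\sigma}
\newcommand{\cx}{\bm c^\top\bm x}
\newcommand{\be}{\bar\epsilon}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\prog}{prog}
\DeclareMathOperator{\last}{end}
\allowdisplaybreaks

\title{On the Complexity of Reaching Critical Points of Wasserstein Distributionally Robust Chance Constrained Programs}
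\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein distributionally robust chance constrained programs (DRCCPs) are NP-hard. Wang, Jiang, and Shen recently gave them a difference-of-convex form and showed that sequential convex approximation (SCA) finds an $\be$-critical point in $O(1/\be)$ iterations. We determine how hard this relaxed goal is. The iteration bound is tight up to an absolute constant on portfolio problems with only $O(\log(1/\be))$ assets and scenarios. On the same problems, every method that moves along feasible line segments needs exponentially many steps to reach a critical point. Under the constraint qualification used for SCA, finding any critical point from a feasible start is PLS-complete, and predicting the value returned by SCA is PSPACE-complete. If the constraint qualification also holds at infeasible points, finding a critical point becomes CLS-complete. The completeness statements concern polyhedral instances. The iteration bounds and the PLS- and PSPACE-hardness hold for one individual chance constraint over the unit simplex, for every fixed risk level, radius, and $p$-norm.
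\par\medskip
\noindent\textbf{Keywords:} Chance Constraints, Wasserstein, Difference-of-Convex Programming, Critical Points, Local Search Complexity
\end{abstract}

\section{Introduction}
A distributionally robust chance constrained program (DRCCP) asks for the cheapest decision that is safe with high probability under every distribution close to the observed data. We consider
\begin{equation}\label{eq_drccp}
v^*=\min_{\x\in\X}\Big\{\cx\colon \inf_{\mathbb P\in\mathcal P}\mathbb P\{g(\x,\tilde{\bm\xi})\le0\}\ge1-\varepsilon\Big\},\qquad
g(\x,\bm\xi)=\max_{i\in[I]}\{\ba_i(\x)^\top\bm\xi-b_i(\x)\}.
\end{equation}
Here $\X\subseteq\R^n$ is compact and convex, and $\ba_i,b_i$ are affine. The set $\mathcal P$ is the type-1 Wasserstein ball of radius $\theta>0$, with transport cost $\|\cdot\|_p$, around the empirical distribution of scenarios $\hat{\bm\xi}^1,\dots,\hat{\bm\xi}^N$. We keep the standing assumptions of \citet{wjs}; in particular, the dual norm $\|\ba_i(\x)\|_{p^*}$ does not depend on $i$. Their Theorem~1 writes the feasible region in the difference-of-convex (DC) form $\Omega=\{\x\in\X\colon g_1(\x)\le g_2(\x)\}$, where
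\[
g_1(\x)=\theta\varepsilon^{-1}\|\ba_1(\x)\|_{p^*}+\CVaR_{1-\varepsilon}[g(\x,\hat{\bm\xi})],\qquad
g_2(\x)=\CVaR_{1-\varepsilon}[g(\x,\hat{\bm\xi})_+],
\]
and the conditional value-at-risk (CVaR) is taken under the empirical distribution.

Their sequential convex approximation (SCA) algorithm starts at some $\x^{(0)}\in\Omega$. At the current iterate $\bar\x$, it selects $\bm s\in\partial g_2(\bar\x)$ and moves to a solution of
\begin{equation}\label{eq_sca}
V(\bar\x,\bm s)=\min_{\x\in\X}\big\{\cx\colon g_1(\x)\le g_2(\bar\x)+\bm s^\top(\x-\bar\x)\big\}.
\end{equation}
It stops once a step gains less than a tolerance $\tau$, and returns the last objective value $v^{\mathrm{DC}}$. A point $\x\in\Omega$ is \emph{critical} if $\bm0\in\bm c+\lambda(\partial g_1(\x)-\partial g_2(\x))+\N_\X(\x)$ for some $\lambda\ge0$ with $\lambda[g_1(\x)-g_2(\x)]=0$. It is \emph{$\be$-critical} if its criticality gap $\Gap(\x)=\cx-\sup_{\bm s\in\partial g_2(\x)}V(\x,\bm s)$ is at most $\be$. Critical points have gap zero, and \citet{wjs} prove the converse under their constraint qualification.

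\begin{assumption}\label{as1}
No $\x\in\X$ with $g_1(\x)=g_2(\x)$ satisfies $\bm0\in\partial g_1(\x)-\partial g_2(\x)+\N_\X(\x)$.
\end{assumption}

The gap at an iterate is at most the gain of the next step. Hence SCA meets an $\be$-critical point within $\lceil\bar M/\be\rceil+1$ iterations, where $\bar M$ is the range of the objective on $\X$ \citep[Theorem~3]{wjs}. The same proof allows $\bar M$ to be replaced by $M_0=\bm c^\top\x^{(0)}-v^*$.

This bound is exponential in the number of digits of $\be$, whereas SCA is very fast in the reported experiments. Criticality is also a weak requirement, since a single favorable pair of subgradients certifies it. It is therefore natural to ask whether a critical point of a Wasserstein DRCCP can be found in polynomial time, by SCA or by any other method. This paper answers that question.

\subsection{Literature Review}
Existing hardness results for chance constrained programs concern global optimization \citep{luedtke,xieahmed}. Exact methods for Wasserstein DRCCPs accordingly use mixed-integer programming \citep{xie,chen}. Local methods based on DC structure go back to \citet{hong}, with recent proximal and penalty variants due to \citet{wangprox} and \citet{li}. We know of no earlier lower bound for computing the critical points of \eqref{eq_drccp}.

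For the unconstrained DC algorithm, \citet{abbas} and \citet{gratton} prove that the known sublinear rates are tight. These are statements about function classes, and do not measure running time against the length of an explicit input. Exponentially long descent paths are known for Nesterov's Chebyshev--Rosenbrock functions \citep{gurb,jarre}, and our first construction borrows their recursion. \citet{tianso} show that \emph{testing} Fr\'echet or Clarke stationarity of piecewise affine functions is hard. Our subject is \emph{finding} a point that satisfies the weaker condition of criticality.

Such search problems always have a solution, and are classified by classes such as PLS \citep{jpy} and its subclass CLS \citep{dp}. Neither class is believed to be solvable in polynomial time. \citet{fgd} prove that $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ and that this class captures approximate Karush--Kuhn--Tucker (KKT) points of smooth functions on polytopes. \citet{hz} obtain PLS-completeness on unbounded domains. In both works the function is given by a circuit or a Turing machine.

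The work closest to ours is that of \citet{fqp}, who prove CLS-completeness for box-constrained quadratic programs. We take from them the idea of enforcing circuit gates by penalties whose multipliers perform a perturbed backpropagation. Their penalties are quadratic, and the scenarios of a DRCCP supply only piecewise linear terms, so a different gate is needed. The use of two registers that alternately update each other, and the PSPACE-hardness of predicting a local search, have their origin in discrete local search \citep[see][]{sy}.

\subsection{Motivation}
It is easy to describe a long winding valley with few inequalities. The difficulty is to keep critical points out of it.

\begin{example}\label{ex}
The equations $y_i=2|y_{i-1}|-1$, $i\in[d]$, define a polygonal curve in $[-1,1]^{d+1}$ with $2^d$ edges. To make a descent method follow it, one might minimize
\[
y_0+L\sum_{i\in[d]}\big|\,y_i-2|y_{i-1}|+1\,\big|
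\]
for a large $L$. Already for $d=1$, the Clarke subdifferential at the corner $(0,-1)$ is $(1,0)+L\operatorname{conv}\{(\pm2,\pm1)\}$, which contains the origin. A method that seeks only a critical point may stop at this corner. Nesterov's version of the function has exponentially many such points \citep{gurb}. \hfill$\diamond$
\end{example}

We remove these points by giving the valley a positive width. To impose $w\approx\max\{\alpha,\beta\}$, we add variables $e,e'$ and use
\begin{equation}\label{eq_gate}
\begin{aligned}
&\text{constraints:}&& w\ge\alpha,\quad w\ge\beta,\quad e\ge\pi(w-\alpha),\quad e'\ge\pi(w-\beta),\\
&\text{cost:}&& \min\{e,e'\}+\eta'(e+e'),
\end{aligned}
\end{equation}
where $\pi(t)=\eta t+L(t-\rho)_+$ and $\eta'=\eta/(L+1)$, with $L$ large and $\rho,\eta\in(0,1)$ small. The width $\rho$ keeps the two walls of the valley from being active together. The slope $\eta$ makes the minimum select the correct branch even between the walls. All of our lower bounds are built from this gate.

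\subsection{Summary of Contributions}
Our results are as follows.
\begin{itemize}
\item[(i)] The iteration bound of SCA is tight up to an absolute constant on instances with $O(\log(1/\be))$ variables and scenarios. On these instances every feasible polygonal path from the start to a critical point has exponentially many segments (Theorem~\ref{thm_tight}). Both statements are unconditional.
\item[(ii)] Any piecewise linear circuit can be simulated by a portfolio DRCCP whose critical points all come from approximately stationary points of the circuit (Theorem~\ref{thm_sim}).
\item[(iii)] Under Assumption~\ref{as1}, finding a critical point is PLS-complete, even when all critical points are nearly optimal (Theorem~\ref{thm_pls}). It is PSPACE-hard to decide whether SCA closes at least $99\%$ or at most $1\%$ of the initial optimality gap (Theorem~\ref{thm_pspace}).
\item[(iv)] If Assumption~\ref{as1} is extended to infeasible points, the problem becomes CLS-complete (Theorem~\ref{thm_cls}).
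\end{itemize}
These are worst-case results, and the hard instances have finely tuned data. They are consistent with the good performance of SCA on random instances.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec_embed} embeds a class of DC programs in portfolio problems and proves (i). Section~\ref{sec_hard} proves (ii) and (iii), and Section~\ref{sec_cls} presents (iv). Two proofs are placed in the appendices.

\medskip
\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. An unmarked norm is the $\infty$-norm, and $\N_\X$ is the normal cone of $\X$. Input numbers are rational and written in binary. A search problem with a promise is said to be in a class if it reduces to a problem of that class.

\section{Portfolio Embeddings and a Tight Iteration Bound}\label{sec_embed}
For all lower bounds we fix rational $\varepsilon\in(0,1)$ and $\theta>0$, and we fix $p\in[1,\infty]$. Implied constants and polynomials may depend on these three numbers. A \emph{portfolio instance} is
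\[
\min\Big\{\cx\colon\ \x\ge\bm0,\ \ \bm1^\top\x=1,\ \ \inf_{\mathbb P\in\mathcal P}\mathbb P\{\tilde{\bm\xi}^\top\x\ge1\}\ge1-\varepsilon\Big\}
\]
with scenarios in $[0,2+4\theta/\varepsilon]^n$. The bound on the scenarios prevents us from making $\theta$ negligible by scaling the data up.

A \emph{regular pair} consists of a portfolio instance that satisfies Assumption~\ref{as1} and a point $\x^{(0)}\in\X$ with $g_1(\x^{(0)})\le0=g_2(\x^{(0)})$. Such a point is feasible for the CVaR approximation $g_1\le0$ and minimizes $g_2$. It is thus an initial point of the kind prescribed in Proposition~2 of \citet{wjs}.

\subsection{Hinge Programs as Portfolio DRCCPs}
A \emph{hinge program} minimizes
\[
\Phi(\z)=u_0(\z)-\sum_{j\in[J]}u_j(\z)_+
\]
over a nonempty polytope $Z=\{\z\in\R^q\colon\bm E\z\le\bm f\}$, where $u_0,\dots,u_J$ are affine. For $\sg\in[0,1]^J$, let $B(\z,\sg)=u_0(\z)-\sum_j\sigma_ju_j(\z)$ and $B^*(\sg)=\min_{\z\in Z}B(\z,\sg)$. Then $\Phi(\z)=\min_{\sg}B(\z,\sg)$. The set $\Sigma(\z)$ of minimizers is given by $\sigma_j=1$ if $u_j(\z)>0$ and $\sigma_j=0$ if $u_j(\z)<0$. For $\z\in Z$, put
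\[
\Gamma(\z)=\Phi(\z)-\max_{\sg\in\Sigma(\z)}B^*(\sg)\ \ge\ 0,
\]
and call $\z$ \emph{critical} if $\Gamma(\z)=0$.

The \emph{cell} of a point $\z\in\R^q$ is the set of $\z'\in Z$ such that, for all $j\in[J]$, $u_j(\z')\ge0$ if $u_j(\z)\ge0$ and $u_j(\z')\le0$ if $u_j(\z)\le0$. Every $\z'$ in this cell has $\Sigma(\z')\supseteq\Sigma(\z)$.

We use Hoffman's bound and the usual size estimates for linear programs in the following form.

\begin{lemma}[{see \citealp[Chapter~10]{schrijver}}]\label{lem_hoff}
For each $l$ there is $H=2^{\mathrm{poly}(l)}$ with the following property. Suppose that a real vector violates each inequality of a rational linear system of encoding length at most $l$ by at most $e$. If $e\le1/H$, then the system is solvable. If the system is solvable, then it has a solution within distance $He$ of the vector.
\end{lemma}

The next lemma is a routine consequence and is proved in Appendix~\ref{app_round}.

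\begin{lemma}\label{lem_round}
Given a hinge program, one can compute in polynomial time an integer $D$ such that $\Phi(\z)$ is rational with denominator at most $D$ at every critical point $\z$. Given also $h>0$, one can compute in polynomial time $h'>0$ such that every $\z\in Z$ with $\Gamma(\z)\le h'$ is within distance $h$ of a critical point.
\end{lemma}

\begin{proposition}\label{prop_embed}
Let a hinge program, a point $\z^0\in Z$, an integer $r_0\ge\Phi(\z^0)$, and an accuracy $h\in(0,1)$ be given. One can compute in polynomial time a regular pair with $n=q+2$, an affine map $\z(\cdot)$ with $\z(\x^{(0)})=\z^0$, and a number $\be>0$. The number $N$ is at most a constant times the total number of hinges and rows of $\bm E$, and the following hold.
\begin{itemize}
\item[(a)] We have $r_0\le\bm c^\top\x^{(0)}=\max_{\x\in\X}\cx\le r_0+h$ and $0\le v^*-\min_Z\Phi\le h$.
\item[(b)] For each $\x\in\Omega$ there is $\z\in Z$ with $\|\z-\z(\x)\|\le h$, $\Phi(\z)\le\cx$, and $\Gamma(\z)\le\Gap(\x)+h$. If $\x=\x^{(0)}$, then $\z=\z^0$. If $\x$ solves a subproblem \eqref{eq_sca}, then $B(\z,\sg)\le B^*(\sg)+h$ for some $\sg\in[0,1]^J$.
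\item[(c)] For each $\be$-critical $\x$ there is a critical $\z$ with $\|\z-\z(\x)\|\le h$ and $|\Phi(\z)-\cx|\le h$.
\end{itemize}
\end{proposition}

\begin{proof}
\textbf{Part 1: constants.} Translate so that $Z\subseteq\R^q_+$. Using $u_+=u+(-u)_+$, we may assume that $u_j(\z^0)\ge0$ for all $j\in[J]$. This replaces some $\sigma_j$ by $1-\sigma_j$ and changes neither $\Phi$ nor $\Gamma$.

Take $D\ge1/h$ as in Lemma~\ref{lem_round}, and set $\bar r=r_0+1/(2D)$. Every critical value of $\Phi$ is at distance at least $1/(2D)$ from $\bar r$. By the same lemma, choose $\be\le1/(16D)$ so that
\begin{equation}\label{eq_near}
\Gamma(\z)\le2\be\ \Longrightarrow\ \text{some critical }\z'\text{ has }\|\z'-\z\|\le h/2\text{ and }|\Phi(\z')-\Phi(\z)|\le1/(8D).
\end{equation}

Let $\underline r$ be a lower bound for $\Phi$ on $Z$, and let $L_B$ be a Lipschitz constant of all the functions $B(\cdot,\sg)$. Let $H$ be the constant of Lemma~\ref{lem_hoff} for $Z$ and all cells, and put $\Lambda=L_BH+H(\bar r-\underline r)/\be$. Define $\ell_0=u_0$, and $\ell_i(\z)=u_0(\z)+\Lambda(\bm E_i\z-f_i)$ for each row $i$. Then $\max_i\ell_i=u_0+\Lambda\viol$, where $\viol(\z)=\max_i(\bm E_i\z-f_i)_+$.

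\medskip\noindent\textbf{Part 2: the scenarios.} For a number $\gamma\in(0,1)$ chosen below, give the unit simplex $\X$ affine coordinates $(r,\z)$ by
\[
x_2=\gamma(\bar r-r),\qquad x_{2+i}=\gamma z_i\quad(i\in[q]),\qquad x_1=1-x_2-\dots-x_n.
\]
This defines $\z(\x)$. Choose $\bm c$ so that $\cx=r$ on $\X$, and note that $r\le\bar r$ on $\X$. Let $\nu(\x)=x_1$ if $p<\infty$ and $\nu(\x)=1$ if $p=\infty$. In both cases $\nu(\x)\le\|\x\|_{p^*}$ on $\X$.

Choose the least integer $R\ge J$ such that, with $K=J+R+1$, the number $N=K/\varepsilon$ is an integer and $N-J-R$ is at least the number of functions $\ell_i$. Set $\kappa=N\theta/(R+2)\le2\theta/\varepsilon$ and $\omega=\min\{1,\kappa/(4n(J+1))\}$. Choose $C\ge1$, independent of $\gamma$, with two properties. First, $|u_j|$ for $j\in[J]$ and all $|r-\ell_i|$ are at most $C/\gamma$ on $\X$. Second, $\bar r-r+\bm1^\top\z\le C$ on $W=[\underline r,\bar r]\times Z$. Set $\lambda=\gamma\omega/C$.

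Any affine function $\zeta$ on $\X$ is the slack $\hat{\bm\xi}^\top\x-1$ of a scenario, whose entries are the values of $1+\zeta$ at the vertices. We use three kinds of scenarios:
\begin{itemize}
\item one \emph{hinge} scenario with slack $\lambda u_j(\z)$ for each $j\in[J]$;
\item $R$ \emph{filler} scenarios with slack $\kappa\nu(\x)$;
\item $N-J-R$ \emph{wall} scenarios with slacks $2\kappa\nu(\x)+\lambda(r-\ell_i(\z))$, where each $i$ occurs at least once.
\end{itemize}
All entries lie in $[0,2+2\kappa]$, as required.

Let $\psi(\x)=N\theta(\|\x\|_{p^*}-\nu(\x))/\lambda\ge0$. If $C\gamma\le1/2$, then $W\subseteq\X$ and $x_1\ge1/2$ on $W$. For $p\in\{1,\infty\}$ this gives $\psi=0$ on $W$. For other $p$, every point of $W$ satisfies
\[
\|\x\|_{p^*}\le\big(x_1^{p^*}+(1-x_1)^{p^*}\big)^{1/p^*}\le x_1+(2C\gamma)^{p^*}.
\]
Since $p^*>1$ and $\lambda$ is proportional to $\gamma$, we can choose $\gamma$ of polynomial length so that $\psi\le\be/2$ on $W$.

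\medskip\noindent\textbf{Part 3: the feasible region and the subproblems.} Since $K=\varepsilon N$, a point of $\X$ is feasible exactly when the $K$ smallest positive parts of the slacks sum to at least $N\theta\|\x\|_{p^*}$. Using the hinges, the fillers, and one wall, we see that this sum is at most $N\theta\nu(\x)+(J+1)\omega\le N\theta(\nu(\x)+1/(4n))$. As $\|\x\|_{p^*}\ge1/n$, we obtain
\[
\Omega\subseteq\X':=\{\x\in\X\colon\nu(\x)\ge1/(2n)\}.
\]
On $\X'$, the filler slack is positive, exceeds every hinge slack, and is smaller than every wall slack. Hence, on $\X'$,
\[
\frac K\lambda\, g_1=\psi+u_0+\Lambda\viol-r-\sum_{j\in[J]}u_j,\qquad \frac K\lambda\, g_2=\sum_{j\in[J]}(-u_j)_+ .
\]
Only hinge scenarios contribute to $g_2$ in a neighborhood of $\X'$ in $\R^n$. The linearizations of $(K/\lambda)g_2$ at $\bar\x\in\X'$ are therefore the functions $-\sum_j(1-\sigma_j)u_j$ with $\sg\in\Sigma(\z(\bar\x))$. It follows that $\Omega$ and the feasible set of the corresponding subproblem \eqref{eq_sca} are the subsets of $\X'$ defined, respectively, by
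\begin{equation}\label{eq_regions}
r\ge\psi+\Phi(\z)+\Lambda\viol(\z)\qquad\text{and}\qquad r\ge\psi+B(\z,\sg)+\Lambda\viol(\z).
\end{equation}
Pairing $r=B^*(\sg)+\be$ with a minimizer of $B(\cdot,\sg)$ on $Z$ shows that
\begin{equation}\label{eq_slater}
B^*(\sg)+\be\le\bar r\ \Longrightarrow\ \text{the subproblem has a strictly feasible point of value }B^*(\sg)+\be.
\end{equation}
A subproblem formed at a feasible point has value at most $\bar r$. Its value is thus always at most $B^*(\sg)+\be$.

\medskip\noindent\textbf{Part 4: the conclusions.} Let $\x\in\Omega$ and $e=\viol(\z(\x))$. By \eqref{eq_regions} and Lemma~\ref{lem_hoff}, $\bar r\ge\underline r+(\Lambda-L_BH)e$, so $e\le\be/H$. By Lemma~\ref{lem_hoff} again, the cell of $\z(\x)$ contains a point $\z$ with $\|\z-\z(\x)\|\le He\le\be$. For every $\sg$ we then have $B(\z,\sg)\le B(\z(\x),\sg)+\Lambda e$, and $\Sigma(\z)\supseteq\Sigma(\z(\x))$. With Part~3, this yields
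\begin{equation}\label{eq_gaps}
\Phi(\z)\le\cx\qquad\text{and}\qquad\big(\cx-\Phi(\z)\big)+\Gamma(\z)\le\Gap(\x)+\be .
\end{equation}
If $\x$ solves the subproblem for $\sg$, it also yields $B(\z,\sg)\le\cx\le B^*(\sg)+\be$.

Set $\x^{(0)}=(\bar r,\z^0)$. Then $g_2(\x^{(0)})=0$ and $(K/\lambda)g_1(\x^{(0)})=\psi+\Phi(\z^0)-\bar r<0$. At this point $e=0$, so $\z=\z^0$, and (b) is proved. Statement (c) follows from \eqref{eq_near} and \eqref{eq_gaps}. For (a), the lower bound on $v^*$ follows from \eqref{eq_gaps}. The upper bound follows by pairing $r=\min_Z\Phi+\be$ with a minimizer of $\Phi$.

Finally, suppose that Assumption~\ref{as1} fails at $\x$. Then some subproblem at $\x$ has no strictly feasible point. By \eqref{eq_slater}, its $\sg$ satisfies $\bar r-\be<B^*(\sg)\le\Phi(\z)\le\bar r$. Hence $\Gamma(\z)<\be$, and \eqref{eq_near} gives a critical value at distance less than $1/(2D)$ from $\bar r$. This is a contradiction.
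\end{proof}

\subsection{Exponentially Many Iterations Are Necessary}
A \emph{feasible-segment method} is any procedure that generates points $\x^{(0)},\x^{(1)},\dots$ such that each segment $[\x^{(k)},\x^{(k+1)}]$ lies in $\Omega$. SCA is one. So is every scheme that selects the next iterate from a convex subset of $\Omega$ containing the current one.

\begin{theorem}\label{thm_tight}
For every integer $d\ge1$ there is a regular pair with $n=3d+3$, $N=O(d)$, encoding length polynomial in $d$, and $M_0\le4$, such that the following hold.
\begin{itemize}
\item[(a)] Let $\be=2^{-d-5}$. For any choice of subgradients and subproblem solutions, SCA needs at least $2^d\ge M_0/(128\,\be)$ iterations to reach an $\be$-critical point, or to stop with a tolerance $\tau\le\be$.
\item[(b)] Every feasible-segment method needs at least $2^d$ steps to reach a critical point.
\end{itemize}
\end{theorem}

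\begin{proof}
Let $\Delta=2^{-d-4}$, $L=8/\Delta$, $\eta=\Delta/(36d)$, and $\rho_i=2^{i+2}\Delta$. Take variables $y_0,\dots,y_d\in[-1,1]$. For $i\in[d]$, add the gate \eqref{eq_gate} with
\[
w=y_i,\qquad\alpha_i=2y_{i-1}-1,\qquad\beta_i=-2y_{i-1}-1,\qquad\rho=\rho_i .
\]
Write $\pi_i$ for its penalty function, and impose $e_i,e_i'\le4(L+1)$. These bounds do not restrict $\y$, because $\pi_i(4)\le4(L+1)$.

Let $\Phi$ be $y_0$ plus the gate costs. Since $\min\{e,e'\}=e'-(e'-e)_+$, this is a hinge program, and
\[
B(\z,\sg)=y_0+\sum_{i\in[d]}\big[(\sigma_i+\eta')e_i+(1-\sigma_i+\eta')e_i'\big].
\]
The \emph{excess} of $\z$ is the total amount by which the $e_i$ and $e_i'$ exceed their lower bounds. For every $\sg$, the difference $B(\z,\sg)-B^*(\sg)$ is at least $\eta'$ times the excess.

Let $\z^0$ have $\y=\bm1$ and no excess. Apply Proposition~\ref{prop_embed} with $r_0=2$ and $h=\eta'\eta\Delta$, and write $y_i(\x)$ for the coordinates of $\z(\x)$. As $\Phi\ge-1$, we have $M_0\le4$.

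\medskip\noindent\textbf{Part 1: if $y_0\ge-1+\Delta$ and the excess is at most $\eta\Delta$, then $\Gamma(\z)\ge3\Delta/4$.}
Fix $\sg\in\Sigma(\z)$. Define $\tilde y_0=y_0-\Delta$ and
\[
\tilde y_i=\max\{\tilde\alpha_i,\ \tilde\beta_i,\ y_i-2^i\Delta\},
\]
where tildes denote evaluation at $\tilde\y$. By induction, $\tilde y_i\in[-1,1]$, and each of $\alpha_i,\beta_i,y_i$ changes by at most $2^i\Delta$. Complete $\tilde\y$ to a point $\tilde\z\in Z$ with no excess.

Suppose that $\sigma_i>0$. Then $e_i\le e_i'$. Since $\pi_i$ has slope at least $\eta$, the bound on the excess gives $\beta_i\le\alpha_i+\Delta$. If $\tilde y_i=y_i-2^i\Delta$, then $\tilde y_i-\tilde\alpha_i\le y_i-\alpha_i$, so $\tilde e_i\le e_i$. Otherwise
\[
\tilde y_i-\tilde\alpha_i=(\tilde\beta_i-\tilde\alpha_i)_+\le\Delta+2^{i+1}\Delta\le\rho_i,
\]
so $\tilde e_i\le\eta$. In both cases $\tilde e_i\le e_i+\eta$. Symmetrically, $\tilde e_i'\le e_i'+\eta$ if $\sigma_i<1$. The terms with coefficient $\eta'$ total at most $8d\eta$. Therefore $B^*(\sg)\le\Phi(\z)-\Delta+9d\eta=\Phi(\z)-3\Delta/4$.

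\medskip\noindent\textbf{Part 2: the target points satisfy $y_0(\x)\le-1+2\Delta$.}
Let $\z$ be the point associated with $\x$ in Proposition~\ref{prop_embed}(b). If $\x$ is critical, then $\Gamma(\z)\le h$, so the excess is at most $h/\eta'=\eta\Delta$. If $\x$ is an SCA iterate, the last two assertions of Proposition~\ref{prop_embed}(b) give the same bound on the excess. If this iterate has $\Gap(\x)\le2^{-d-5}=\Delta/2$, then $\Gamma(\z)\le\Delta/2+h<3\Delta/4$. In both situations Part~1 forces $y_0<-1+\Delta$, and hence $y_0(\x)\le-1+2\Delta$.

\medskip\noindent\textbf{Part 3: counting segments.} For $\x\in\Omega$, the associated point has $\Phi(\z)\le3$. Thus $0\le y_i-(2|y_{i-1}|-1)\le\rho_i+4/L$. Since $4/L+3h\le\Delta$, we obtain
\begin{equation}\label{eq_band}
-\Delta\le y_i(\x)-\big(2|y_{i-1}(\x)|-1\big)\le\rho_i+\Delta\qquad\text{for all }\x\in\Omega,\ i\in[d].
\end{equation}
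Consider a polygonal path in $\Omega$ from $\x^{(0)}$ to a point with $y_0(\x)\le-1+2\Delta$. Put $\delta_i=(2^{i+3}-1)\Delta<1/2$. We claim that for $i=0,\dots,d$ the path has $2^i+1$ successive points at which $y_i(\x)$ is alternately at least $1-\delta_i$ and at most $-1+\delta_i$.

For $i=0$, take the endpoints. Given such points for $i$, inequality \eqref{eq_band} shows that $y_{i+1}(\x)\ge1-2\delta_i-\Delta=1-\delta_{i+1}$ at each of them. Between two consecutive ones there is a point with $y_i(\x)=0$, and there $y_{i+1}(\x)\le-1+\rho_{i+1}+\Delta\le-1+\delta_{i+1}$. This proves the claim.

The affine function $y_d(\x)$ therefore changes sign at least $2^d$ times along the path, so the path has at least $2^d$ segments. Together with Part~2, this proves (a) and (b). The statement on stopping follows because the gap is at most the gain of the next step.
\end{proof}

Two comments on Theorem~\ref{thm_tight} are in order.
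\begin{itemize}
\item[(i)] Adding the inequality $\cx\ge-2$ to $\X$ changes neither $\Omega$ nor any subproblem, and gives $\bar M\le5$. The bound of \citet{wjs} is thus also tight in its original form: at least $\bar M/(160\,\be)$ iterations are needed.
\item[(ii)] Part (b) is a property of the set $\Omega$. No other DC decomposition, proximal term, or larger convex inner approximation can avoid it.
\end{itemize}

\section{Hardness of Finding a Critical Point and of Predicting SCA}\label{sec_hard}
Theorem~\ref{thm_tight} does not cover algorithms that leave the feasible region or jump across it, such as penalty methods \citep{li} or ALSO-X\# \citep{alsox}. To treat all algorithms, we make the feasible region carry out a computation.

\subsection{Simulating Circuits Without Spurious Critical Points}
A \emph{max-circuit} has an input $\y$ in a box $Y$ and gates $w_i=\max\{\alpha_i,\beta_i\}$ for $i\in[G]$. The arguments $\alpha_i,\beta_i$ are affine in $(\y,w_1,\dots,w_{i-1})$, and the output $F(\y)=\alpha_0(\y,\w)$ is given by one more affine function. Minima, absolute values, and Boolean gates can all be expressed in this way.

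Fix $\y$ and $\delta>0$. Choose weights $\omega_i\in[0,1]$ such that $\omega_i=1$ if $\alpha_i>\beta_i+\delta$ at $\y$, and $\omega_i=0$ if $\beta_i>\alpha_i+\delta$ at $\y$. Replacing each gate by $\omega_i\alpha_i+(1-\omega_i)\beta_i$ makes the output affine in the input. We call its gradient a \emph{$\delta$-gradient} at $\y$. This is a variant of the perturbed gradient of \citet{fqp}. The point $\y$ is \emph{$\delta$-stationary} if some $\delta$-gradient $\bm\gamma$ satisfies $\bm\gamma^\top(\y'-\y)\ge-\delta\|\y'-\y\|$ for all $\y'\in Y$.

\begin{theorem}\label{thm_sim}
Let a max-circuit $F$ on $Y$, a point $\y^0\in Y$, an integer $r_0\ge F(\y^0)+1$, and $\delta\in(0,1)$ be given. One can compute in polynomial time a regular pair, a number $\be>0$, and a continuous, polynomial-time computable map $\y(\cdot)\colon\X\to Y$ with $\y(\x^{(0)})=\y^0$, such that:
\begin{itemize}
\item[(a)] $r_0\le\bm c^\top\x^{(0)}=\max_{\x\in\X}\cx\le r_0+\delta$ and $|v^*-\min_YF|\le\delta$;
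\item[(b)] $F(\y(\x))\le\cx+\delta$ for all $\x\in\Omega$;
\item[(c)] for each $\be$-critical $\x$ there is a $\delta$-stationary $\y$ with $\|\y-\y(\x)\|\le\delta$ and $|F(\y)-\cx|\le\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Part 1: the hinge program.} Let $A\ge1$ bound the $1$-norms of the gradients of all the affine functions in the circuit, and let $L=(A+2)^{G+1}$. Suppose that the input is moved by $\bm h$ and that $o_i$ is added to the result of gate $i$ for each $i$. By induction on the gates, every gate value, every argument, and the output change by at most $L(\|\bm h\|+\sum_i|o_i|)$. The same holds when the gates are replaced by convex combinations.

Choose $U_1,\dots,U_G$ recursively so that $U_i\ge1+\max\{|\alpha_i|,|\beta_i|\}$ whenever $\y\in Y$ and $|w_j|\le U_j$ for $j<i$. Let $U=\max_iU_i$, and set
\[
\rho=\frac{\delta}{4LG},\qquad\eta=\frac{\delta}{20\,GLU(A+1)}.
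\]
Let $Z$ be given by $\y\in Y$, the constraints \eqref{eq_gate} for every gate, $w_i\le U_i$, and $e_i,e_i'\le2U(L+1)$. The last bounds do not restrict $(\y,\w)$. Let $\Phi$ be $\alpha_0(\y,\w)$ plus the gate costs. For the rest of the proof, $\alpha_i$ and $\beta_i$ are evaluated at the variables $(\y,\w)$, and $o_i=w_i-\max\{\alpha_i,\beta_i\}\ge0$.

We have $|\alpha_0-F(\y)|\le L\sum_io_i$ and $\min\{e_i,e_i'\}\ge\pi(o_i)\ge L(o_i-\rho)$. Hence
\begin{equation}\label{eq_low}
\Phi(\z)\ge F(\y)-\delta/4\qquad\text{for all }\z\in Z.
\end{equation}
If all $o_i\le\rho$ and all $e_i,e_i'$ are at their lower bounds, then
\begin{equation}\label{eq_up}
\Phi(\z)\le F(\y)+LG\rho+G\eta+4GU\eta\le F(\y)+\delta/2 .
\end{equation}

\medskip\noindent\textbf{Part 2: the multipliers of one gate.} Let $\z$ be critical, so that it minimizes $B(\cdot,\sg)$ for some $\sg\in\Sigma(\z)$. The variables $e_i,e_i'$ have positive cost coefficients, so they are at their lower bounds. Thus $(\y,\w)$ minimizes the polyhedral convex function
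\[
\alpha_0+\sum_i\big[(\sigma_i+\eta')\pi(w_i-\alpha_i)+(1-\sigma_i+\eta')\pi(w_i-\beta_i)\big]
\]
subject to $\y\in Y$ and $\max\{\alpha_i,\beta_i\}\le w_i\le U_i$. The optimality conditions give an affine function
\[
\mathcal L=\alpha_0+\sum_i\big[\mu_i(w_i-\alpha_i)+\mu_i'(w_i-\beta_i)\big]
\]
with $-\nabla_{\y}\mathcal L\in\N_Y(\y)$ and $\partial\mathcal L/\partial w_i\le0$, where equality holds if $w_i<U_i$. Here $\mu_i$ is $(\sigma_i+\eta')$ times a subgradient of $\pi$ at $w_i-\alpha_i$, minus the nonnegative multiplier of $w_i\ge\alpha_i$. The number $\mu_i'$ is defined in the same way.

We claim that $(\mu_i,\mu_i')$ is within distance $2\eta$ of $m_i(\omega_i,1-\omega_i)$ for some $m_i\in\R$ and $\omega_i\in[0,1]$, where $\omega_i=1$ if $\alpha_i>\beta_i$ and $\omega_i=0$ if $\alpha_i<\beta_i$.
\begin{itemize}
\item If $\alpha_i>\beta_i$, then $e_i<e_i'$, so $\sigma_i=1$. Also $w_i>\beta_i$. Hence $0\le\mu_i'\le\eta'(L+1)=\eta$, and we take $m_i=\mu_i$. The case $\alpha_i<\beta_i$ is symmetric.
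\item If $\alpha_i=\beta_i$ and $o_i>0$, then $\mu_i,\mu_i'\ge0$, and we take $m_i=\mu_i+\mu_i'$.
\item If $\alpha_i=\beta_i$ and $o_i=0$, then $\mu_i,\mu_i'\le(1+\eta')\eta\le2\eta$. After their positive parts are removed, both are nonpositive, and we take $m_i$ to be their sum.
\end{itemize}
In each case, $o_i>\rho$ implies $m_i\ge L$.

\medskip\noindent\textbf{Part 3: backpropagation.} Put $\mathcal L^*=\alpha_0+\sum_im_i\big(w_i-\omega_i\alpha_i-(1-\omega_i)\beta_i\big)$. By Part~2,
\begin{equation}\label{eq_lag}
\|\nabla\mathcal L^*-\nabla\mathcal L\|_1\le4G(A+1)\eta\le\delta/L .
\end{equation}
Let $S_i=1+\sum_{j>i}|m_j|$, and assume by backward induction that $S_i\le(A+2)^{G-i}$. Since $|\partial\mathcal L^*/\partial w_i-m_i|\le AS_i$ and $\partial\mathcal L/\partial w_i\le0$, we get $m_i\le(A+1)S_i<L$. Hence $o_i\le\rho$, so $w_i<U_i$ and $\partial\mathcal L/\partial w_i=0$. This gives $|m_i|\le(A+1)S_i$ and $S_{i-1}\le(A+2)S_i$, which completes the induction.

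All $o_i$ are thus at most $\rho$, and \eqref{eq_up} holds at $\z$. Each $\alpha_i$ and $\beta_i$ is within $\delta/4$ of its exact value at $\y$, so the weights $\omega_i$ define a $\delta$-gradient $\bm\gamma$. Along the circuit linearized with these weights, $\mathcal L^*$ equals the output. An input direction $\bm h$ moves $(\y,\w)$ by at most $L\|\bm h\|$ in that circuit. By \eqref{eq_lag} and $\nabla_{\w}\mathcal L=\bm0$, we conclude that $|\bm\gamma^\top\bm h-\nabla_{\y}\mathcal L^\top\bm h|\le\delta\|\bm h\|$. Hence $\y$ is $\delta$-stationary.

\medskip\noindent\textbf{Part 4: the portfolio instance.} Let $\z^0$ be the exact evaluation of the circuit at $\y^0$, with all $e_i,e_i'$ at their lower bounds. Apply Proposition~\ref{prop_embed} with $h=\delta/(2L)$. Let $\y(\x)$ be the $\y$-part of $\z(\x)$, clipped coordinatewise to $Y$. Since $F$ is $L$-Lipschitz, statements (a)--(c) follow from that proposition, \eqref{eq_low}, \eqref{eq_up}, and Part~3.
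\end{proof}

\subsection{A Corridor That Follows a Computation}
A \emph{layered system} is given by Boolean circuits on $\{0,1\}^d$. They decide whether a string $\ba$ is a \emph{state}, and they compute its \emph{level} $\ell(\ba)\in\{0,\dots,T\}$ in binary and its \emph{successor} $S(\ba)\in\{0,1\}^d$. A state $\ba^0$ of level $0$ is also given. A state $\ba$ is \emph{terminal} unless $S(\ba)$ is a state of level $\ell(\ba)+1$. Let $\last(\ba)$ be the first terminal state in the sequence $\ba,S(\ba),S(S(\ba)),\dots$.

Let $Y=[0,4T+6]\times[0,1]^d\times[0,1]^d$. A point $\y=(t,\bu^0,\bu^1)$ consists of a clock and two registers. For a state $\ba$, write $i=\ell(\ba)\bmod2$ and $s=t-4\ell(\ba)$, and define
\[
D_{\ba}(\y)=\max\big\{\,\|\bu^i-\ba\|,\ \ 2\|\bu^{1-i}-S(\ba)\|-2(3-s)_+,\ \ -s,\ \ s-5\,\big\}.
\]
We say that $\ba$ is \emph{present} at $\y$ if $D_{\ba}(\y)<1/4$. While $s$ runs from $0$ to $5$, one register holds $\ba$. The other is free at first and is then steered to $S(\ba)$.

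There may be exponentially many states, but a small circuit finds the present ones. For $i\in\{0,1\}$, compute $\hat u_j=\min\{1,(3u_j^i-1)_+\}$ and feed $\hat\bu$ into the Boolean circuits, with OR implemented as a maximum and NOT as $1-(\cdot)$. This yields $\ell(\hat\bu)$, $S(\hat\bu)$, and the indicator $\chi_i(\hat\bu)$ of being a state whose level has parity $i$. With $s=t-4\ell(\hat\bu)$, let $D^i$ be the maximum of the following \emph{pieces}:
\begin{itemize}
\item the register pieces $\min\{u_j^i,1-u_j^i\}$ and $\pm2\big(u_j^{1-i}-S_j(\hat\bu)\big)-2(3-s)_+$ for $j\in[d]$;
\item the entry piece $-s$, the exit piece $s-5$, and the validity piece $1-\chi_i(\hat\bu)$.
\end{itemize}
Then $D^i<1/4$ exactly when a state $\ba$ whose level has parity $i$ is present. In that case $\hat\bu=\ba$ and $D^i=D_{\ba}$. Define
\begin{equation}\label{eq_F}
F(\y)=-t+\Lambda\big(\min\{D^0,D^1\}-1/8\big)_+,\qquad\Lambda=16(4T+8).
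\end{equation}
This is a max-circuit of polynomial size. Let $G$ be its number of gates, and let $\delta=1/(100\,G\Lambda)$.

\begin{lemma}\label{lem_corr}
Let $\y\in Y$ satisfy $F(\y)\le2$.
\begin{itemize}
\item[(a)] Some state $\ba$ has $D_{\ba}(\y)\le3/16$. Every present state $\ba$ satisfies $F(\y)\ge-4\ell(\ba)-6$.
\item[(b)] All states $\ba$ present at $\y$ have the same value of $\last(\ba)$. This value is constant on every connected subset of $\{F\le2\}$.
\item[(c)] If $\y$ is $\delta$-stationary, then exactly one state $\ba$ is present, it is terminal, and $F(\y)\le-4\ell(\ba)-4$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The choice of $\Lambda$ gives $\min\{D^0,D^1\}\le1/8+1/16$. A present state has $s<21/4$, and $F\ge-t$.

(b) At most one state of each parity is present. Suppose that $\ba$ and $\ba'$ are present with $\ell(\ba)<\ell(\ba')$. Their values $s$ and $s'$ lie in $(-1/4,21/4)$, so $\ell(\ba')=\ell(\ba)+1$, $s>3$, and $s'<5/4$. The register $\bu^{1-i}$ is then within $1/8$ of $S(\ba)$ and within $1/4$ of $\ba'$. Hence $\ba'=S(\ba)$, the state $\ba$ is not terminal, and $\last(\ba)=\last(\ba')$. Presence is an open condition, so this value is locally constant on $\{F\le2\}$.

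(c) Let $\ba$ be the present state of lowest level, with $i$ and $s$ as above. Let $\bm\gamma$ be a $\delta$-gradient that certifies stationarity. By \eqref{eq_F}, $\bm\gamma$ is the gradient of $-t$ plus a nonnegative combination of $\delta$-gradients of pieces. Call a piece \emph{weighted} if its coefficient is positive.

A gate gives weight only to arguments within $\delta$ of its value. A weighted piece therefore has value at least $1/8-G\delta>1/9$, and it belongs to some $D^{i'}\le3/16+\delta<1/4$. For such $i'$, every number $3u_j^{i'}-1$ is at distance more than $1/4$ from $[0,1]$. Thus $\hat\bu$, and everything computed from $\hat\bu$ alone, has $\delta$-gradient zero. The validity piece has value $0$ and is not weighted. If $S(\ba)$ is present, its pieces involving $\bu^i$ are at most $2-2(3-5/4)<0$ and are not weighted.

Let $\lambda_{\rm reg}$, $\lambda_{\rm in}$, and $\lambda_{\rm out}$ be the total coefficients of the register, entry, and exit pieces. Consider the direction that fixes $t$ and moves $\bu^i$ to $\ba$ and $\bu^{1-i}$ to $S(\ba)$. Along it, every weighted register piece has derivative at most $-1/9$, and the entry and exit pieces are constant. Stationarity gives $\lambda_{\rm reg}\le9\delta$. The $t$-derivative of a weighted register piece lies in $[0,2]$, so
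\begin{equation}\label{eq_gt}
-1-\lambda_{\rm in}+\lambda_{\rm out}\ \le\ \gamma_t\ \le\ -1-\lambda_{\rm in}+\lambda_{\rm out}+18\delta .
\end{equation}
Since $t<4T+6$, stationarity also gives $\gamma_t\ge-\delta$. Hence $\lambda_{\rm out}>0$. If $S(\ba)$ is present, its exit piece is negative. The exit piece of $\ba$ is therefore weighted, and $s>5$.

Suppose that $\ba$ is not terminal. Then $S(\ba)$ is a state with $s'\in(1,5/4)$, and
\[
D_{S(\ba)}(\y)=\|\bu^{1-i}-S(\ba)\|\le D_{\ba}(\y)/2<D_{\ba}(\y)-\delta,
\]
where we used $D_{\ba}(\y)>1/9$. The gate $\min\{D^0,D^1\}$ then gives no weight to $D^i$, a contradiction. So $\ba$ is terminal, and by the proof of (b) no other state is present.

It follows that $\lambda_{\rm in}=0$. Since $t>0$, we have $\gamma_t\le\delta$, and \eqref{eq_gt} gives $\lambda_{\rm out}\le1+\delta$. The coefficients thus total at most $1+10\delta<\Lambda$, so the outer gate in \eqref{eq_F} gives positive weight to its argument $0$. Hence $\min\{D^0,D^1\}\le1/8+\delta$, and $F(\y)\le-t+1\le-4\ell(\ba)-4$.
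\end{proof}

The point $\y^0=(0,\ba^0,S(\ba^0))$ has $F(\y^0)=0$. Applying Theorem~\ref{thm_sim} with $r_0=1$ gives a regular pair, which we call the \emph{corridor instance} of the layered system. It satisfies $F(\y(\x))\le2$ for all $\x\in\Omega$. Each $D_{\ba}$ is $4$-Lipschitz, and $3/16+4\delta<1/4$. Theorem~\ref{thm_sim}(c) and Lemma~\ref{lem_corr} therefore show that
\begin{equation}\label{eq_decode}
\x\text{ is $\be$-critical}\ \Longrightarrow\ \text{a terminal state $\ba$ is present at $\y(\x)$, and }\cx\le-4\ell(\ba)-3 .
\end{equation}

\subsection{PLS-Completeness and PSPACE-Completeness}
Call an instance of \eqref{eq_drccp} \emph{polyhedral} if $\X$ is a polytope and $p\in\{1,\infty\}$. Joint constraints are allowed, and the subproblems \eqref{eq_sca} are linear programs. The dual representation of CVaR gives
\begin{equation}\label{eq_dual}
g_2(\x)=\max_{\bm\phi\in\mathcal T}\sum_{i,j}\phi_{ij}\big(\ba_i(\x)^\top\hat{\bm\xi}^j-b_i(\x)\big),\qquad
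\mathcal T=\Big\{\bm\phi\ge\bm0\colon\sum_i\phi_{ij}\le\frac1{\varepsilon N}\ \forall j,\ \sum_{i,j}\phi_{ij}\le1\Big\}.
\end{equation}
The linearizations of $g_2$ at $\x$ are the affine functions given by the maximizers $\bm\phi$. A \emph{vertex implementation} of SCA uses fixed polynomial-time rules to select a maximizing vertex $\bm\phi$ and a basic optimal solution of the resulting linear program. The length of each iterate after the first is then bounded by one polynomial in the length of the instance.

We measure the quality of a point by the fraction of the initial gap that it closes,
\[
\prog(\x)=\frac{\bm c^\top\x^{(0)}-\cx}{\bm c^\top\x^{(0)}-v^*}.
\]

\begin{theorem}\label{thm_pls}
For polyhedral instances that satisfy Assumption~\ref{as1} and are given with a feasible point, finding a critical point is PLS-complete. For every fixed $\varepsilon$, $\theta$, and $p$, finding an $\be$-critical point of a regular pair is PLS-hard when $\be$ is part of the input. This holds even if every $\be$-critical point has $\prog(\x)\ge0.99$.
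\end{theorem}

\begin{proof}
For membership, take as candidate solutions the feasible points of suitably bounded length, with cost $\cx$. The neighbor of a point is the next iterate of a vertex implementation. A point that is no worse than its neighbor has gap zero, and is critical under Assumption~\ref{as1}.

For hardness, we reduce from the defining problem of PLS \citep{jpy,fgd}. Given circuits $S_0\colon\{0,1\}^{d_0}\to\{0,1\}^{d_0}$ and $P\colon\{0,1\}^{d_0}\to\{0,\dots,T-1\}$, one must find a \emph{solution} $\bm b$, meaning that $P(S_0(\bm b))\le P(\bm b)$. We may assume that $T\ge100$.

Let the states be the pairs $(\bm b,l)$ with $0\le l\le T$ such that $P(\bm b)\ge l$ or $\bm b$ is a solution. The level is $l$, and the initial state is $(\bm0,0)$. The successor is $(\bm b',\min\{l+1,T\})$, where $\bm b'=\bm b$ if $\bm b$ is a solution and $\bm b'=S_0(\bm b)$ otherwise. The successor of a state is again a state. Hence the terminal states are those of level $T$, and each of them contains a solution.

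Let $\x$ be an $\be$-critical point of the corridor instance. By \eqref{eq_decode}, rounding the register of $\y(\x)$ with the parity of $T$ produces a solution. Moreover, $\cx\le-4T-3$, while $v^*\ge-4T-7$ and $\bm c^\top\x^{(0)}\ge1$. Thus $\prog(\x)\ge1-1/T$.
\end{proof}

\begin{theorem}\label{thm_pspace}
Fix $\varepsilon$, $\theta$, $p$, and a language in PSPACE. From a word one can compute in polynomial time a regular pair and a number $\be>0$ with the following property. Let $\Omega_0$ be the connected component of $\Omega$ that contains $\x^{(0)}$.
\begin{itemize}
\item[(a)] If the word is in the language, then every $\be$-critical point $\x\in\Omega_0$ has $\prog(\x)\ge0.99$.
\item[(b)] If it is not, then every $\x\in\Omega_0$ has $\prog(\x)\le0.01$.
\end{itemize}
For any vertex implementation of SCA, it is PSPACE-complete to decide whether $v^{\mathrm{DC}}\le v$, given a polyhedral instance, $\x^{(0)}$, $\tau$, and $v$.
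\end{theorem}

\begin{proof}
Encode the configurations of a polynomial-space machine that decides the language by strings $\bm b\in\{0,1\}^{d_0}$. Let $S_0$ be a circuit for its transition map that fixes the halting configurations. The machine halts within $T_0=2^{d_0}$ steps. We may assume that some string encodes an accepting configuration, whether or not it is reached.

Put $T=1000\,T_0$. Let the states be the pairs $(\bm b,l)$ with $0\le l\le T$ such that $l\le T_0$ or $\bm b$ is accepting. The level is $l$, the successor is $(S_0(\bm b),\min\{l+1,T\})$, and $\ba^0$ is the initial configuration at level $0$. Then $\last(\ba^0)$ has level $T$ if the word is accepted and level $T_0$ otherwise. In both cases a state of level $T$ exists. Hence $\min_YF\le-4T-5$, and the corridor instance has $-4T-7\le v^*\le-4T-4$.

The image $\y(\Omega_0)$ is a connected subset of $\{F\le2\}$. By Lemma~\ref{lem_corr}(b), every state $\ba$ present on it has $\last(\ba)=\last(\ba^0)$. If the word is accepted, \eqref{eq_decode} gives $\cx\le-4T-3$ at every $\be$-critical point of $\Omega_0$, which proves (a). If it is rejected, all these states have level at most $T_0$. Lemma~\ref{lem_corr}(a) and Theorem~\ref{thm_sim}(b) then give $\cx\ge-4T_0-7$ on $\Omega_0$, which proves (b).

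SCA never leaves $\Omega_0$. With $\tau=\be$, its penultimate iterate is $\be$-critical and its output is no worse. Hence $v^{\mathrm{DC}}\le-2T$ if and only if the word is accepted. Conversely, a vertex implementation terminates and can be run in polynomial space.
\end{proof}

We add three comments on Theorems~\ref{thm_pls} and~\ref{thm_pspace}.
\begin{itemize}
\item[(i)] For polyhedral instances, deciding whether $v^*\le v$ is in NP: guess a vertex of $\mathcal T$ and solve one linear program. Unless $\mathrm{NP}=\mathrm{PSPACE}$, it is therefore strictly harder to predict the heuristic than to solve the DRCCP exactly.
\item[(ii)] Statements (a) and (b) of Theorem~\ref{thm_pspace} mention no algorithm. They apply to every feasible-segment method that is run until its iterate is $\be$-critical.
\item[(iii)] A local minimizer solves every subproblem \eqref{eq_sca} formed at it, so its gap is zero. The hardness in Theorem~\ref{thm_pls} thus extends to local minimizers.
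\end{itemize}

\section{A Stronger Constraint Qualification: From PLS to CLS}\label{sec_cls}
Approximate KKT points of smooth functions on polytopes can be found in CLS, so Theorem~\ref{thm_pls} may be unexpected. The difference arises because Assumption~\ref{as1} says nothing about infeasible points. Consider the following extension.

\begin{assumption}\label{as2}
No $\x\in\X$ with $g_1(\x)\ge g_2(\x)$ satisfies $\bm0\in\partial g_1(\x)-\partial g_2(\x)+\N_\X(\x)$.
\end{assumption}

\begin{theorem}\label{thm_cls}
For polyhedral instances that satisfy Assumption~\ref{as2}, finding a critical point is CLS-complete. Membership does not require a feasible starting point. Hardness holds for regular pairs with $p=\infty$ and any fixed $\varepsilon$ and $\theta$.
\end{theorem}

The proof is in Appendix~\ref{app_cls}.

Assumption~\ref{as2} always holds for an individual packing constraint, where $I=1$, $\ba_1(\x)=\x$, $b_1(\x)\equiv b>0$, and $\bm0\in\X$. This is a case of Corollary~1 of \citet{wjs}. To verify it, let $g_1(\x)\ge g_2(\x)$, which forces $\x\ne\bm0$. Let $\bm\phi$ be a maximizer in \eqref{eq_dual}, and let $f$ be $g_1$ minus the corresponding linearization. Then $f(\x)\ge0$ and $f(\bm0)=-b(1-\bm1^\top\bm\phi)$. If $\bm1^\top\bm\phi<1$, then $f(\bm0)<0$. If $\bm1^\top\bm\phi=1$, the linearization is at most $\CVaR_{1-\varepsilon}[g(\x,\hat{\bm\xi})]$, so $f(\x)\ge\theta\varepsilon^{-1}\|\x\|_{p^*}>0$. In neither case does $\x$ minimize $f$ over $\X$. The PLS-hardness of Theorem~\ref{thm_pls} therefore cannot extend to polyhedral instances of this kind unless $\mathrm{PLS}=\mathrm{CLS}$.

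\appendix
\section{Rounding in Hinge Programs}\label{app_round}
\begin{proof}[Proof of Lemma~\ref{lem_round}]
Let $\z$ be critical, with $\sg\in\Sigma(\z)$ and $\Phi(\z)=B^*(\sg)$. On the cell of $\z$, the function $B(\cdot,\sg)$ coincides with $u_0-\sum_{j\in[J]\colon u_j(\z)>0}u_j$. Hence $\Phi(\z)$ is the minimum of this rational affine function over the cell. It is thus the value of a linear program of polynomial length, which gives $D$.

Now let $\Gamma(\z)\le h'$, and let $\sg\in\Sigma(\z)$ attain the maximum in the definition of $\Gamma$. By linear programming duality there is $\bm\mu\ge\bm0$ with
\[
\nabla_{\z}B(\cdot,\sg)+\bm E^\top\bm\mu=\bm0,\qquad\bm\mu^\top(\bm f-\bm E\z)\le h'.
\]
Consider the following linear system in $(\z',\sg',\bm\mu')$. The point $\z'$ lies in the cell of $\z$, $\sg'\in\Sigma(\z)$, $\bm\mu'\ge\bm0$, and $\nabla_{\z}B(\cdot,\sg')+\bm E^\top\bm\mu'=\bm0$. For each row $i$, we require $\mu_i'=0$ if $\mu_i\le\sqrt{h'}$, and $\bm E_i\z'=f_i$ otherwise.

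The length of this system is polynomial in that of the hinge program, and $(\z,\sg,\bm\mu)$ violates it by at most $\sqrt{h'}$. For $h'=(\min\{1,h\}/H)^2$, Lemma~\ref{lem_hoff} gives a solution with $\|\z'-\z\|\le h$. By complementary slackness, $\z'$ minimizes $B(\cdot,\sg')$. Since $\sg'\in\Sigma(\z')$, the point $\z'$ is critical.
\end{proof}

\section{CLS-Completeness Under the Stronger Constraint Qualification}\label{app_cls}
The proof of Theorem~\ref{thm_cls} uses two published results.
\begin{itemize}
\item Let a polytope, a precision, and a function $f$ be given, where $f$ and $\nabla f$ are computed by well-behaved arithmetic circuits and have a given Lipschitz constant. Finding a point of the polytope at which $-\nabla f$ is within that precision of the normal cone is in CLS \citep[Theorems~5.1 and~6.1]{fgd}.
\item Finding an exact KKT point of a rational quadratic function on $[0,1]^d$ is CLS-complete \citep{fqp}.
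\end{itemize}

\subsection{Membership}
In a polyhedral instance, $g_1$ has a linear programming representation. That is, there are a polytope $Q$ of polynomial length in variables $\w=(\x,\dots)$, which projects onto $\X$, and a linear function $\bar g$, such that $g_1(\x)$ is the minimum of $\bar g$ over the points of $Q$ above $\x$. On $Q\times\mathcal T$, define the bi-affine function
\[
C(\w,\bm\phi)=\bar g(\w)-\sum_{i,j}\phi_{ij}\big(\ba_i(\x)^\top\hat{\bm\xi}^j-b_i(\x)\big)\ \ge\ g_1(\x)-g_2(\x).
\]
We pad $\bm c$ with zeros. In this subsection, $O(\cdot)$ hides factors that are at most $2^{\mathrm{poly}}$ in the length of the instance and do not depend on the parameter $\omega\in(0,1)$.

Apply the first result, with precision $\omega^2$, to $f=\cx+\omega^{-2}(C_+)^2$. Let $(\bar\w,\bar{\bm\phi})$ be the point returned, and let $\lambda=2\omega^{-2}C(\bar\w,\bar{\bm\phi})_+$. Let $Q'$ and $\mathcal T'$ be the smallest faces containing $\bar\w$ and $\bar{\bm\phi}$. The cones $\N_Q(\bar\w)$ and $\N_{\mathcal T}(\bar{\bm\phi})$ are generated by the tight rows. In each of two cases, we write a linear system that is violated by only $O(\omega)$ and whose length is polynomial and independent of $\omega$. For a suitable $\omega=2^{-\mathrm{poly}}$, Lemma~\ref{lem_hoff} shows that it is solvable, and linear programming finds a solution.

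\medskip\noindent\textbf{Case 1: $\lambda\le\omega$.} Then $C(\bar\w,\bar{\bm\phi})\le\omega$, and $-\bm c$ is within $O(\omega)$ of $\N_Q(\bar\w)$. Let $\bm\phi^0$ be a vertex of $\mathcal T$ that minimizes $C(\bar\w,\cdot)$. The system is
\[
\w\in Q',\qquad-\bm c\in\N_Q(\bar\w),\qquad C(\w,\bm\phi^0)\le0 .
\]
A solution gives a feasible $\x$ that minimizes $\cx$ over $\X$. This point is critical with multiplier zero.

\medskip\noindent\textbf{Case 2: $\lambda>\omega$.} Put $\bar\mu=1/\lambda$. Then $\bar\mu\,C(\bar\w,\bar{\bm\phi})=\omega^2/2$, so one of these two positive factors is at most $\omega$. Let $\bm\phi^0$ be a vertex of $\mathcal T'$. The system in $(\w,\bm\phi,\mu)$ is
\begin{gather*}
\w\in Q',\qquad\bm\phi\in\mathcal T',\qquad\mu\ge0,\qquad C(\w,\bm\phi^0)\ge0,\\
-\mu\bm c-\nabla_{\w}C(\w,\bm\phi)\in\N_Q(\bar\w),\qquad-\nabla_{\bm\phi}C(\w,\bm\phi)\in\N_{\mathcal T}(\bar{\bm\phi}),
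\end{gather*}
together with $\mu=0$ if $\bar\mu\le\omega$, and $C(\w,\bm\phi^0)=0$ otherwise. It is linear because $C$ is bi-affine.

Dividing the approximate KKT conditions by $\lambda$ shows that $(\bar\w,\bar{\bm\phi},\bar\mu)$ satisfies the two inclusions up to $\omega$. Normal vectors at $\bar{\bm\phi}$ are orthogonal to the face $\mathcal T'$, so $C(\bar\w,\bm\phi^0)=C(\bar\w,\bar{\bm\phi})+O(\omega)$. The whole system is thus violated by $O(\omega)$.

At an exact solution, $\bm\phi$ minimizes $C(\w,\cdot)$ and so defines a subgradient $\bm s\in\partial g_2(\x)$. Also, $\w$ minimizes $\mu\,\cx+C(\cdot,\bm\phi)$, so $\bar g(\w)=g_1(\x)$. Therefore
\[
\bm0\in\mu\bm c+\partial g_1(\x)-\bm s+\N_\X(\x),\qquad g_1(\x)-g_2(\x)=C(\w,\bm\phi)=C(\w,\bm\phi^0)\ge0 .
\]
Assumption~\ref{as2} excludes $\mu=0$. Hence $g_1(\x)=g_2(\x)$, and $\x$ is critical with multiplier $1/\mu$.

\subsection{Hardness}
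Write a given quadratic function $f$ on $Y=[0,1]^d$ as an affine function plus a linear combination of squares of the forms $(y_i\pm y_j)/2$. These forms take values in $[-1,1]$. Following \citet{yar}, replace each square $a_0^2$ by
\[
\sum_{l=0}^{k-1}4^{-l}|a_l|,\qquad\text{where }a_{l+1}=2|a_l|-1\text{ and }|a|=\max\{a,-a\}.
\]
Call the resulting max-circuit $F$.

In a $\delta$-gradient, the gate $|a_l|$ acts as multiplication by some $\varsigma_l\in[-1,1]$, which is the sign of $a_l$ if $2|a_l|>\delta$. The derivative of the sum with respect to $a_0$ is $P_0$, where $P_k=0$ and $P_l=\varsigma_l(1+P_{l+1}/2)$. Since $1+a_{l+1}=2|a_l|$, we have
\[
|P_l-2a_l|\le\tfrac12|P_{l+1}-2a_{l+1}|+2\delta,
\qquad\text{and hence}\qquad|P_0-2a_0|\le2^{1-k}+4\delta .
\]
Take $\delta=2^{-k}$. Every $\delta$-gradient of $F$ is then within $O(\delta)$ of $\nabla f$, where the implied factor has length polynomial in that of $f$.

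Apply Theorem~\ref{thm_sim} with $p=\infty$. Choose $r_0$ so large that the hinge program in its proof has $B^*(\sg)\le r_0$ for all $\sg$. For $p=\infty$ we have $\X'=\X$ in the proof of Proposition~\ref{prop_embed}. By \eqref{eq_slater}, every linearization at every point of $\X$ therefore admits a strictly feasible point. A point with $g_1\ge g_2$ cannot minimize $g_1$ minus its own linearization of $g_2$, so Assumption~\ref{as2} holds.

Let $\x$ be critical, and let $\y$ be the $\delta$-stationary point of Theorem~\ref{thm_sim}(c). Obtain $\hat\y$ from $\y(\x)$ by moving each coordinate that is within $\delta$ of $0$ or $1$ to that bound. Then $\|\hat\y-\y\|\le2\delta$. If $\hat y_i>0$, then $y_i>0$, so $\partial_if(\hat\y)\le O(\delta)$. If $\hat y_i<1$, then $y_i<1$, so $\partial_if(\hat\y)\ge-O(\delta)$.

With the active bounds of $\hat\y$ fixed, the KKT conditions of $f$ form a linear system that $\hat\y$ violates by $O(\delta)$. For a polynomially large $k$, Lemma~\ref{lem_hoff} shows that this system is solvable. Solving it gives an exact KKT point of $f$, which completes the proof of Theorem~\ref{thm_cls}. \qed

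\end{document}
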